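# Sufficient reductions in regression with mixed predictors and an unknown inverse link

Claude

*Autonomous unpublished manuscript*

## Abstract

Bura, Forzani, García Arancibia, Llop and Tomassi found the minimal sufficient reduction of normal and Ising predictors and estimated it at the root-$n$ rate. They assume that the natural parameters are linear in known functions of the response. We remove this assumption. We describe all sufficient reductions that are linear in the predictors and their binary interactions, and find their smallest dimension. For an unknown $s$-Hölder link, we then determine the minimax rate for estimating the reduction, under a nondegeneracy condition. The rate depends on an algebraic index $\kappa\in\{2,3,\dots,\infty\}$ and on its parity. It is $n^{-1/2}$ when $s\ge 1/(2\kappa)$. Below this threshold it is $n^{-2\kappa s/(1+2\kappa s)}$ for even $\kappa$ and $n^{-(2\kappa-1)s/(1+2(\kappa-1)s)}$ for odd $\kappa$. The upper and lower bounds agree up to constants.

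## 1. Introduction

Regression data often record some predictors on a continuous scale and others as binary indicators. Joint models for such data go back to Olkin and Tate (1961). Chiaromonte et al. (2002) reduced the continuous predictors while retaining the categorical ones. Following Cook (2007), Bura et al. (2016) derived sufficient reductions from exponential family models for the predictors given the response $Y$.

Bura et al. (2021) developed this approach for $Z=(X,H)$, with $X\in\mathbb R^p$ conditionally normal and $H\in\{0,1\}^q$ conditionally Ising. Their Theorem 1 identifies a minimal sufficient reduction, and their Section 4.3 gives a root-$n$ limit law for its estimator. Both are stated for natural parameters that are affine in a known vector $f_Y$. Later work treats clustered data (Nghiem and Hui, 2024), tensors (Kapla and Bura, 2025) and sequential reductions of multimodal predictors (Soale, 2026).

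For normal predictors, a wrong $f_Y$ still gives a root-$n$ consistent estimator under a rank condition (Cook and Forzani, 2008). This fails for binary predictors. Let $H_1,H_2$ be conditionally independent with the same logit $\nu_Y$, so that the reduction is $H_1+H_2$. Fit the model with two slices of $Y$, and suppose $\nu_Y$ is constant on the first slice only. The fitted log odds ratio tends to zero in the first slice and to a positive number in the second. The limiting reduction therefore contains a spurious term $H_1H_2$.

In this paper the *inverse link*, the map from the response to the natural parameters, is unknown. We strengthen the identification theorem of Bura et al. (2021) in this larger model and determine how accurately its reduction can be estimated.

The closest estimation results concern other problems. The rate $n^{-4s/(1+4s)}$ is known for quadratic functionals (Bickel and Ritov, 1988) and for the error variance in random design regression (Robins et al., 2008; Shen et al., 2020). It is our case $\kappa=2$. Projected scores and higher-order orthogonality (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2024) give root-$n$ inference from an equation that is orthogonal to order $\kappa-1$, provided the nuisance error is $o(n^{-1/(2\kappa)})$. With the usual error $n^{-s/(1+2s)}$, this requires $s>1/(2\kappa-2)$. We reach the threshold $s=1/(2\kappa)$ and obtain the exact rate below it. To our knowledge, the rates for $\kappa\ge3$ and their dependence on parity are new.

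Several tools are borrowed. Close pairs of observations come from Robins et al. (2008). Moment matching comes from Lepski et al. (1999), and its use on a design with gaps from Shen et al. (2020). Lemma 8 is an extrapolated form of conditioning on a sum of sufficient statistics (Andersen, 1970). The lower bound for odd $\kappa$ uses a new prior with order $\log n$ scales.

Section 2 gives the model and Section 3 its sufficient reductions. Section 4 contains the estimator and the main result, Theorem 3. Section 5 discusses what remains open. All proofs are in the appendices.

## 2. The Model

The dimensions $p$ and $q$ are fixed. We write $P_S$ for the orthogonal projection onto $S$, and $Q_S=I-P_S$. Euclidean and operator norms are denoted by $|\cdot|$ and $\|\cdot\|$. For a multi-index, $|\alpha|$ is its degree. The positive constants $c,C$ may change from line to line and do not depend on $n$.

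### 2.1 The distributions of $X\mid(H,Y)$ and $H\mid Y$

We assume
$$
X\mid (H,Y=y)\sim N(\boldsymbol\mu_y+\boldsymbol\beta H,\boldsymbol\Delta),\qquad
P(H=h\mid Y=y)\propto\exp\Big(\sum_{i\le l}\gamma^y_{il}h_ih_l\Big),
$$
where $\boldsymbol\Delta$ is positive definite and $\boldsymbol\mu_y,\gamma^y_{il}$ are unknown measurable functions of $y$.

### 2.2 The joint distribution

Let $\mathcal L$ be the span of the functions $x_a$, $h_i$ and $h_ih_l$, $i<l$. Let $\mathcal T$ be the span of these together with all $x_ax_b$ and $x_ah_i$. We take these monomials to be orthonormal. All of them vanish at $z=0$.

Let $\Xi\subset\mathcal T$ be the open set on which the quadratic part in $x$ is negative definite. The conditional density is
$$
f(z\mid y)=\exp\{\xi_y(z)-\psi(\xi_y)\},\qquad \xi_y=g+\eta_y\in\Xi,\quad \eta_y\in\mathcal L, \tag{1}
$$
where
$$
g=-\tfrac12(x-\boldsymbol\beta h)^T\boldsymbol\Delta^{-1}(x-\boldsymbol\beta h),\qquad
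\eta_y=\boldsymbol\mu_y^T\boldsymbol\Delta^{-1}(x-\boldsymbol\beta h)+\sum_{i\le l}\gamma^y_{il}h_ih_l .
$$
Conversely, every measurable curve in $\Xi$ with increments in $\mathcal L$ has this form.

## 3. Sufficient Reductions

Let $S$ be the smallest subspace of $\mathcal L$ that contains $\eta_Y-\eta_{Y'}$ almost surely, where $Y'$ is an independent copy of $Y$. Let $d=\dim S$, and let the coordinates of $R(z)\in\mathbb R^d$ be an orthonormal basis of $S$. In the model of Bura et al. (2021), $R$ is their "optimal" reduction, up to centering.

A subspace $\mathcal A\subset\mathcal L$ is *sufficient* if $Y$ and $Z$ are independent given a basis of $\mathcal A$ evaluated at $Z$. It is *minimal sufficient* if that basis is also almost surely a function of every sufficient reduction. Let $\mathcal A_H$ consist of the elements of $\mathcal A$ that do not depend on $x$, and put
$$
\mathcal A^+=\mathcal A+\{v\in\mathcal L_H:\ v\text{ is a function of a basis of }\mathcal A_H\}.
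$$
Thus $S_H$ is the purely binary part of the reduction. We write $u$ for a basis of $S_H$ and set $d_1=d-\dim S_H$. The *index* of $S$ is
$$
\kappa(S)=\inf\{j:\ \text{some polynomial of degree at most } j\text{ in }R\text{ belongs to }\mathcal L\setminus S\},
$$
with $\inf\emptyset=\infty$. Always $\kappa\ge2$.

**Theorem 1.** *Suppose that $Z\mid Y$ has density (1).*

*(a) A subspace $\mathcal A$ is sufficient if and only if $S\subset\mathcal A^+$, and minimal sufficient if and only if $\mathcal A^+=S^+$. In particular, $R$ is minimal sufficient.*

*(b) The smallest dimension of a sufficient subspace is $\min(d,d_1+1)$, and a minimal sufficient subspace attains it. If $S_H=\{0\}$, then $S$ is the only sufficient subspace of that dimension.*

*(c) The index is finite if and only if $S^+\ne S$. In that case $V(u)\in\mathcal L\setminus S$ for some polynomial $V$ of degree $\kappa$ with $V(0)=0$.*

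Minimality of $R$ is the exponential family principle of Bura et al. (2016). Part (b) shows that $R$ need not have the smallest dimension. We keep $S$ as the estimation target, because it is the smallest subspace in which the log posterior odds are affine.

**Corollary 2.** *If $S_H=\{0\}$, then $\kappa=\infty$. Suppose instead that $S_H$ is spanned by one function $u$, and $q\ge2$.*

*(a) If $u=h_1+\dots+h_q$, then $\kappa=2$.*

*(b) If $u=(h_1+\dots+h_q)^2$, then $\kappa=q$.*

*(c) If $q=3$, then $\kappa=3$ for almost every $u\in\mathcal L_H$.*

Hence every value of the index occurs.

## 4. Reduction Estimators and their Minimax Rates

### 4.1 The class of distributions

Fix $0<s\le1$, a closed ball $\mathcal K\subset\Xi$ of positive radius, constants $L,\lambda,\varepsilon>0$, and a subspace $S_0\subset\mathcal L$ of dimension $d$ with $1\le d<\dim\mathcal L$. Let $\mathcal C$ be the class of laws satisfying (1) such that:

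* $Y$ takes values in $[0,1]$, and its distribution is otherwise arbitrary;
* $\xi_y\in\mathcal K$ and $|\xi_y-\xi_{y'}|\le L|y-y'|^s$ on the support of $Y$;
* $\operatorname{Cov}(\eta_Y)$ has rank $d$, and its $d$th eigenvalue is at least $\lambda$;
* $\|P_S-P_{S_0}\|\le\varepsilon$.

We observe $n$ independent copies of $(Y,Z)$. Put $r_\infty=1/2$ and, for integers $j\ge2$,
$$
r_j=\begin{cases}\min\Big\{\dfrac12,\ \dfrac{2js}{1+2js}\Big\},& j\text{ even},\\[3mm]
\min\Big\{\dfrac12,\ \dfrac{(2j-1)s}{1+2(j-1)s}\Big\},& j\text{ odd}.\end{cases} \tag{2}
$$
In both cases $r_j=1/2$ exactly when $s\ge1/(2j)$.

### 4.2 Estimation of the reduction

Fix an integer $j\ge2$ and set
$$
D=\max(2,\lceil1/s\rceil),\quad K=D+2,\quad \varrho=\lceil n^{1-2r_j}\rceil,\quad B=\lfloor c_0n/\varrho\rfloor,\quad \rho=B^{-s/2}.
$$
The constants $c_0,C_0,M_0$ are chosen in Appendix B. Minimizations are carried out to within $1/n$.

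**Step 1: blocks.** Cut $[0,1]$ into $M_0$ equal slices. A *block* is an ordered set of $K$ observations in one slice. Its responses must lie within $C_0/n$ of each other, and the first two within $C_0/(n\varrho)$. Using only the responses, select $B$ disjoint blocks in every slice where this is possible, and discard the other slices. Cut each retained slice into $\lceil\sqrt B\rceil$ equal windows. Assign each block to the window of its first response, and let $B_I$ be the number of blocks in window $I$.

**Step 2: log densities.** Let $\mathcal V$ be the space of functions of $(z_1,\dots,z_K)$ that, for each value of the binary coordinates, are polynomials of degree at most $D$ in the continuous ones. Fix a basis $\phi$ and identify elements of $\mathcal V$ with their coefficients. Let $\mathcal F$ consist of the densities
$$
f=\exp\Big\{c_f+\sum_i\xi(z_i)\Big\}\int\exp\Big\{\sum_i\theta_i(z_i)\Big\}\,d\pi(\theta), \tag{3}
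$$
where $\xi\in\mathcal K$ and $\pi$ is a probability measure on $\{\theta\in\mathcal L^K:\max_i|\theta_i|\le2L\rho\}$. For such a representation define
$$
m(f)=\int\phi f,\qquad \Gamma(f)=\int\phi\phi^Tf,\qquad
\ell(f)=c_f+\sum_i\xi(z_i)+\sum_{a=1}^D\frac{\operatorname{cum}_a}{a!}\in\mathcal V,
$$
where $\operatorname{cum}_a$ is the $a$th cumulant of $\sum_i\theta_i(z_i)$ under $\pi$.

In each nonempty window, let $\hat m_I$ be the average of $\phi$ over its blocks and over both orders of their first two members. Let $\tilde f_I$ minimize $|m(f)-\hat m_I|$ over $\mathcal F$. For each retained slice $J$, put
$$
\hat\ell_J=\sum_{I\subset J}\frac{B_I}{B}\Big[\ell(\tilde f_I)+\Gamma(\tilde f_I)^{-1}\{\hat m_I-m(\tilde f_I)\}\Big].
$$

**Step 3: the subspace.** Let $\omega_j=2j$ for even $j$ and $\omega_j=2j-1$ for odd $j$. Let $\mathcal W$ be the span of the following polynomials in $R_1,\dots,R_K\in\mathbb R^d$:
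$$
(R_1+\dots+R_K)^\alpha\,(R_3,\dots,R_K)^\beta\,(R_1-R_2)^\gamma, \tag{4}
$$
where $1\le|\alpha|+|\beta|+|\gamma|\le D$, $|\gamma|$ is even, and $|\beta|+2|\gamma|<\omega_j$. Minimize
$$
\max_J\Big|\hat\ell_J-c_J-\sum_i(g'+\eta'_J)(z_i)-W_J\big(R'(z_1),\dots,R'(z_K)\big)\Big|. \tag{5}
$$
The minimum is over $d$-dimensional $S'\subset\mathcal L$ with orthonormal basis $R'$, over $g'\in\mathcal T$, $\eta_J'\in S'$ and $c_J\in\mathbb R$, and over $W_J\in\mathcal W$ with coefficients bounded by $1/\log n$. The minimizing subspace is $\hat S$. It does not use $S_0$.

### 4.3 Minimax rates

We use the following condition on a basis $u$ of $(S_0)_H$. It is void when $(S_0)_H=\{0\}$.

$(\mathrm I_j)$ The monomials $u^\alpha$, $0\le|\alpha|\le2\lfloor j/2\rfloor$, are linearly independent on $\{0,1\}^q$.

**Theorem 3.** *Let $\kappa=\kappa(S_0)$.*

*(a) For every $\varepsilon>0$ and all sufficiently small $\lambda$, there is $c>0$ such that*
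$$
\liminf_{n\to\infty}\ \inf_{\tilde S}\ \sup_{\mathcal C}\ P\big(\|P_{\tilde S}-P_S\|\ge c\,n^{-r_\kappa}\big)\ge\tfrac13,
$$
*where the infimum is over all estimators.*

*(b) Let $j$ be an integer with $2\le j\le\kappa$, and assume $(\mathrm I_j)$. For all sufficiently small $\varepsilon$ and every $\lambda>0$,*
$$
\|P_{\hat S}-P_S\|=O_P(n^{-r_j})\quad\text{uniformly over }\mathcal C.
$$

**Corollary 4.** *For small $\varepsilon$ and $\lambda$, the minimax rate over $\mathcal C$ is $n^{-r_\kappa}$ in each of these cases:*

*(i) $(S_0)_H=\{0\}$;*

*(ii) $\dim(S_0)_H=1$ and $\kappa<\infty$;*

*(iii) $\kappa<\infty$ and $(\mathrm I_\kappa)$ holds.*

Table 1 lists the examples of Corollary 2. In each row, $S_0$ may contain any number of further directions involving $X$. In the notation of Bura et al. (2021), the first row is the case $\operatorname{rank}\mathbf A=\operatorname{rank}\mathbf b$.

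*Table 1: Minimax rates with an unknown inverse link.*

| Purely binary part | $\kappa$ | Root-$n$ exactly when | Rate otherwise |
|---|---|---|---|
| none | $\infty$ | $s>0$ | – |
| $h_1+\dots+h_q$ | $2$ | $s\ge1/4$ | $n^{-4s/(1+4s)}$ |
| one generic function, $q=3$ | $3$ | $s\ge1/6$ | $n^{-5s/(1+4s)}$ |
| $(h_1+\dots+h_q)^2$ | $q$ | $s\ge1/(2q)$ | $n^{-r_q}$ |

Informally, parity enters as follows. Moving $S$ in the direction $V(u)$ resembles changing the $\kappa$th moment of the local fluctuations of the link. For link values $\nu_1,\nu_2$ at a very close pair, $(\nu_1-\nu_2)^\kappa$ contains $\nu_1^\kappa+\nu_2^\kappa$ only if $\kappa$ is even. For odd $\kappa$ one uses $(\nu_1-\nu_2)^{\kappa-1}(\nu_1+\nu_2-2\nu_3)$ instead. The third response is typically at distance $1/n$, so one factor is larger than the others.

## 5. Discussion

When every direction of the reduction involves the continuous predictors, any positive smoothness can replace a known $f_Y$ with no loss in rate. With purely binary directions, the loss is given by (2) in the cases of Corollary 4.

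Theorem 3 does not settle the rate when $(\mathrm I_\kappa)$ fails, or when $\kappa=\infty$ and $(S_0)_H\ne\{0\}$. Its lower bound uses response densities that are bounded but have gaps, and we do not claim it for a known uniform response. The estimator requires $d$, $j$, $s$ and the constants $\mathcal K,L,\lambda$. We have not studied its limit law or its computation.

## Appendix A. Proofs for Section 3

### Proof of Theorem 1

Write $\xi_y=g'+\nu_y^TR$ almost surely. By the definition of $S$, $\nu_Y$ is not concentrated on an affine hyperplane. The law of $Y$ given $Z=z$ has density proportional to $\exp\{\nu_y^TR(z)-\psi(\xi_y)\}$ with respect to the law of $Y$. It is therefore an injective Borel function of $R(z)$. Hence a reduction is sufficient if and only if $R$ is almost surely a function of it.

We claim that $\mathcal A^+$ is the set of $v\in\mathcal L$ that are almost surely functions of a basis of $\mathcal A$. One inclusion is immediate. For the other, take a basis $(E^Tx+a(h),\,b(h))$, where $E$ has full column rank and $b$ is a basis of $\mathcal A_H$. The density of $Z$ is positive everywhere. Fixing $h$ shows that the $x$-coefficient of $v$ lies in the column space of $E$. After subtracting an element of $\mathcal A$, we may thus assume $v\in\mathcal L_H$. Then $v(h)=F(e,b(h))$ for some $F$, every $h$ and almost every $e$. So $v$ is a function of $b$. This proves the claim, and (a) follows.

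For (b), suppose $S\subset\mathcal A^+$. Comparing $x$-coefficients gives $\dim\mathcal A\ge d_1+\dim\mathcal A_H$. If $\dim\mathcal A=d_1$, then $\mathcal A^+=\mathcal A\supset S$, which forces $d=d_1$ and $\mathcal A=S$.

If $d>d_1$, choose $v\in S_H$ that separates every pair of points separated by $S_H$. This excludes only finitely many proper subspaces of $S_H$. Together with a complement of $S_H$ in $S$, it spans a minimal sufficient subspace of dimension $d_1+1$.

For (c), every function of $u$ is a polynomial in $u$, since $u$ has finite range. With the claim, this proves the equivalence. Now let $v\in\mathcal L\setminus S$ be a polynomial of degree $\kappa$ in the basis $(E^Tx+a(h),u)$ of $S$. As above, we may assume $v\in\mathcal L_H$. For each $h$ the first argument ranges over $\mathbb R^{d_1}$, so we may set it to zero. This gives $v=V(u)$. The degree is $\kappa$ by minimality, and $V(0)=v(0)=0$. ∎

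### Proof of Corollary 2

The first assertion follows from Theorem 1(c). For (a), $u^2\in\mathcal L\setminus S$.

For (b), the elements of $\mathcal L_H$ that are functions of $u$ are symmetric in $h$, so they form the span of $\sqrt u$ and $u$. Interpolation at $0,1,4,\dots,q^2$ expresses $\sqrt u$ as a polynomial of degree at most $q$. A smaller degree is impossible by Rolle's theorem, because the $q$th derivative of the square root has no zero.

For (c), a function of $h$ vanishing at $0$ belongs to $\mathcal L_H$ exactly when its $h_1h_2h_3$ coefficient is zero. For $u^2$, this coefficient is a polynomial in the coefficients of $u$, and it is not identically zero by (b). So $\kappa\ge3$ almost everywhere. Some nontrivial combination of $u^2$ and $u^3$ has coefficient zero. It lies outside $S$ whenever $u$ takes at least four values. ∎

## Appendix B. Proof of Theorem 3(b) and Corollary 4

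All bounds in this appendix are uniform over $\mathcal C$. Note that $B\asymp n^{2r_j}$ and $\rho^{D+1}\le B^{-1/2}$. We write $R_i=R(z_i)$ when evaluating polynomials at data points.

### Auxiliary lemmas

**Lemma 5.** *There are $c_0,C_0$, depending only on $K$ and $M_0$, such that with probability tending to one every slice of probability at least $M_0^{-2}$ is retained.*

*Proof.* With probability tending to one, the slice contains $n'\ge n/(2M_0^2)$ observations. Given $n'$, represent their responses as $G(U_i)$, with $U_i$ independent uniforms and $G$ nondecreasing with values in $[0,1]$. It suffices to use a Poisson$(n'/2)$ number of them, since this number is at most $n'$ with probability tending to one.

Cut $(0,1)$ into $n'$ equal intervals, and each interval into $\varrho$ equal subintervals. On at least three quarters of the intervals, $G$ oscillates by at most $4/n'$. Within each of these, it oscillates by at most $8/(n'\varrho)$ on at least half of the subintervals.

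With probability at least $c/\varrho$, such an interval contains exactly $K$ points, two of them in the same such subinterval. These events are independent, and $n'/\varrho\to\infty$. Chebyshev's inequality finishes the proof. ∎

**Lemma 6.** *For $f,f'\in\mathcal F$ put $e=|m(f')-m(f)|$. Then $\|\Gamma(f)^{-1}\|\le C$, $\|\Gamma(f')^{-1}-\Gamma(f)^{-1}\|\le C(e+\rho^{D+1})$, and*
$$
\ell(f')-\ell(f)=\Gamma(f)^{-1}\{m(f')-m(f)\}+O(e^2+\rho^{D+1}).
$$

*Proof.* Let $x$ collect the continuous coordinates. The variable $\sum_i\theta_i(z_i)$ in (3) is bounded by $C\rho(1+|x|)$. Taylor's theorem for its cumulant generating function gives
$$
|\log f-\ell(f)|\le C\rho^{D+1}(1+|x|)^{D+1}.
$$
Every density in $\mathcal F$ is at most $Ce^{-c|x|^2}$, and at least $c$ when $|x|\le1$. Write $f'-f=(\log f'-\log f)f^*$, with $f^*$ pointwise between $f$ and $f'$. The eigenvalues of $\Gamma(f)$, $\Gamma(f')$ and $\Gamma(f^*)$ are bounded below. Integration against $\phi$ gives
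$$
m(f')-m(f)=\Gamma(f^*)\{\ell(f')-\ell(f)\}+O(\rho^{D+1}).
$$
Hence $|\ell(f')-\ell(f)|\le C(e+\rho^{D+1})$. Since $|f^*-f|\le|f'-f|=|\log f'-\log f|f^*$, both $\Gamma(f^*)$ and $\Gamma(f')$ are within $C(e+\rho^{D+1})$ of $\Gamma(f)$. The assertions follow. ∎

Let $\mathcal W_2$ be the span of the polynomials $(R_1+R_2)^\beta(R_1-R_2)^\gamma$ with $|\gamma|$ even and $|\beta|+2|\gamma|<\omega_j$. It includes the constants.

**Lemma 7.** *Under the assumptions of Theorem 3(b), let $S=S_0$, $w\in\mathcal L\cap S_0^\perp$ and $Q\in\mathcal W_2$. If $w(z_1)+w(z_2)=Q(R(z_1),R(z_2))$ for all $z_1,z_2$, then $w=0$ and $Q=0$.*

*Proof.* Put $j'=2\lfloor j/2\rfloor$, so that $\omega_j-1\le2j'$. For each $h$, the coordinates of $R$ complementary to $u$ range over $\mathbb R^{d_1}$. So $(\mathrm I_j)$ makes the functions $R^\alpha$, $|\alpha|\le j'$, linearly independent. Choose finitely supported signed measures $\mu_\alpha$ with $\mu_\alpha(R^{\alpha'})=1\{\alpha=\alpha'\}$ for $|\alpha|,|\alpha'|\le j'$.

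Suppose that $Q$ has degree $e>j'$; necessarily $e\le2j'$. Let $Q_i$ be its component of degree $i$ in $R_1$ and $e-i$ in $R_2$. If $|\alpha|+|\alpha'|=e$ and $1\le|\alpha|,|\alpha'|\le j'$, then $\mu_\alpha\otimes\mu_{\alpha'}$ annihilates $w(z_1)+w(z_2)$ and extracts the coefficient of $R_1^\alpha R_2^{\alpha'}$ from $Q$. Thus $Q_i=0$ for $e-j'\le i\le j'$.

The leading form $\sum_iQ_i$ has degree at most $2j'-e$ in $R_1-R_2$. It is therefore annihilated by $(\partial_{R_1}-\partial_{R_2})^\gamma$ whenever $|\gamma|=b:=2j'-e+1$.

Let $i$ be the smallest index above $j'$ with $Q_i\ne0$. In this differential identity, the component of bidegree $(i-b,e-i)$ involves only $Q_{i-b},\dots,Q_i$. All but the last vanish, because $i-b\ge e-j'$. Hence $\partial_{R_1}^\gamma Q_i=0$ for all $|\gamma|=b$. Since $b\le i$, this forces $Q_i=0$. So no such index exists. By the symmetry of $Q$, the components with $i<e-j'$ vanish too. This contradicts $\deg Q=e$.

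Therefore $\deg Q\le j'$. The polynomial $Q(R_1,R_2)-Q(R_1,0)-Q(0,R_2)$ vanishes on pairs of values of $R$, so it is zero by linear independence. Thus $Q=F(R_1)+F(R_2)$ and $w=F(R)$.

For odd $j$ we already have $\deg F<j$. For even $j$, the part $F_j$ of degree $j$ contributes $2^{1-j}F_j(R_1-R_2)$ to $Q$. Such terms are excluded from $\mathcal W_2$, so $F_j=0$. In both cases $\deg F<\kappa$, and hence $w\in S_0$. Thus $w=0$ and $F=0$. ∎

**Lemma 8.** *If $\varepsilon$ is small and $\|P_S-P_{S_0}\|\le\varepsilon$, then for all $w\in\mathcal L$, $W\in\mathcal W$ and $c'\in\mathbb R$,*
$$
|Q_Sw|\le C\Big|\sum_{i=1}^Kw(z_i)-W(R_1,\dots,R_K)-c'\Big|,
$$
*where the norm on the right is that of $\mathcal V$.*

*Proof.* The spaces $\mathcal W$ and $\mathcal W_2$ are invariant under changes of basis, so take $R$ close to a fixed basis of $S_0$. Choose points $z^{(1)},\dots,z^{(d)}$ such that $\Upsilon=(R(z^{(1)}),\dots,R(z^{(d)}))$ is invertible at $S_0$. Its inverse is bounded for small $\varepsilon$.

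Define a linear map $\Psi$ on $\mathcal V$ as follows. Given $F\in\mathcal V$ and $N\in\{0,1,\dots\}^d$ with $\sum_aN_a\le D$, average $F$ over all $(z_3,\dots,z_K)$ having $N_a$ entries equal to $z^{(a)}$ and the rest equal to $0$. Interpolate these averages by the unique polynomial in $N$ of degree at most $D$. Evaluate it at $N=-\Upsilon^{-1}(R_1+R_2)$. The map $\Psi$ is uniformly bounded and takes values in a fixed finite-dimensional space of functions of $(z_1,z_2)$.

The average of (4) is
$$
(R_1+R_2+\Upsilon N)^\alpha\,\Pi_\beta(N)\,(R_1-R_2)^\gamma,\qquad\deg\Pi_\beta\le|\beta|.
$$
Indeed, the middle factor of (4) involves at most $|\beta|$ positions. The probability of a given pattern on $b$ positions is a constant times a product of falling factorials, of total degree $b$ in $N$.

So $\Psi$ maps (4) to zero if $\alpha\neq0$, and into $\mathcal W_2$ if $\alpha=0$. It maps $\sum_iw(z_i)$ to $w(z_1)+w(z_2)$ plus a linear function of $R_1+R_2$. Consequently, $\Psi$ maps the function in the lemma to
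$$
(Q_Sw)(z_1)+(Q_Sw)(z_2)-Q(R_1,R_2)
$$
for some $Q\in\mathcal W_2$. As a linear function of $(Q_Sw,Q)$, this is injective at $S_0$ by Lemma 7. By continuity, its smallest singular value is bounded below near $S_0$. ∎

### Proof of Theorem 3(b)

Condition on the responses and work on the event of Lemma 5. Write $\xi_y=g'+\nu_y^TR$. In each nonempty window, fix the first response $y_I$ of one block. Let $f_I$ be the average of the block densities over the window and over both orders of the first two members.

Then $f_I$ has the form (3), with $\xi=\xi_{y_I}$ and $\theta_i=\vartheta_i^TR$, where $\vartheta_i=\nu_{y_i}-\nu_{y_I}$. The measure $\pi$ gives each ordered block a weight proportional to $\exp\{-\sum_i\psi(\xi_{y_i})\}$. It is symmetric in $\vartheta_1,\vartheta_2$.

*Sampling error.* The errors $e_I=\hat m_I-m(f_I)$ are independent and centered, with $E|e_I|^2\le C/B_I$. By Lemma 6, the bracket in the definition of $\hat\ell_J$ equals
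$$
\ell(f_I)+\Gamma(f_I)^{-1}e_I+O(|e_I|^2+B^{-1/2}).
$$
The weighted linear terms have variance $O(1/B)$. The weighted quadratic terms have mean $O(\sqrt B/B)$. Hence
$$
\hat\ell_J=\sum_{I\subset J}\frac{B_I}{B}\ell(f_I)+O_P(n^{-r_j}). \tag{6}
$$

*Bias.* With $\bar\vartheta=(\vartheta_1+\vartheta_2)/2$,
$$
\sum_i\vartheta_i^TR_i=\bar\vartheta^T\sum_iR_i+\sum_{i\ge3}(\vartheta_i-\bar\vartheta)^TR_i+\tfrac12(\vartheta_1-\vartheta_2)^T(R_1-R_2).
$$
Expand the cumulants in $\ell(f_I)$ in monomials of the form (4). Their coefficients are multiples of joint cumulants, and are $O(\rho)$. By symmetry they vanish for odd $|\gamma|$. They are also $O(a^{|\beta|}b^{|\gamma|})$, where $a=n^{-s}$ and $b=(n\varrho)^{-s}$. Note that $a^2\le b\le a$.

Suppose $|\beta|+2|\gamma|\ge\omega_j$. For even $j$, we get $a^{|\beta|}b^{|\gamma|}\le b^j$. For odd $j$, we get $a^{|\beta|}b^{|\gamma|}\le ab^{j-1}$: keep one factor $a$ if $\beta\ne0$, and use $|\gamma|\ge j$ otherwise. Since $b\asymp n^{-s(2-2r_j)}$, both bounds are $O(n^{-r_j})$ by (2). With (6), this gives
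$$
\hat\ell_J=c_J+\sum_i(g'+\bar\eta_J)(z_i)+W_J(R_1,\dots,R_K)+O_P(n^{-r_j}). \tag{7}
$$
Here $\bar\eta_J=\sum_I(B_I/B)\nu_{y_I}^TR\in S$, and $W_J\in\mathcal W$ has coefficients $O(\rho)$.

*Recovery of the subspace.* Slices of probability below $M_0^{-2}$ have total probability at most $1/M_0$. So, for every unit vector $v\in S$,
$$
2\lambda\le E\langle v,\eta_Y-\eta_{Y'}\rangle^2\le2\max_{J,J'}\langle v,\bar\eta_J-\bar\eta_{J'}\rangle^2+C(M_0^{-2s}+M_0^{-1}),
$$
with $C$ depending only on $L$ and $\mathcal K$. Fix $M_0$ so that the last term is at most $\lambda$. The matrix with columns $\bar\eta_J-\bar\eta_{J'}$ then has its $d$th singular value bounded below.

By (7), the minimum of (5) is $O_P(n^{-r_j})$. Let $\hat\eta_J$ be the fitted values and $\delta=\|P_{\hat S}-P_S\|$. Rotate the fitted basis to lie within $C\delta$ of $R$. Replacing it by $R$ in the fitted polynomials changes them by $O(\delta/\log n)$.

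Subtract the fitted expression from (7), and take the difference between slices $J$ and $J'$. Both $g'$ and its fitted value cancel. For $w=(\bar\eta_J-\bar\eta_{J'})-(\hat\eta_J-\hat\eta_{J'})$ we obtain
$$
\sum_iw(z_i)=W(R_1,\dots,R_K)+c'+O_P(n^{-r_j})+O(\delta/\log n),
$$
where $W\in\mathcal W$ has coefficients $O(1/\log n)$. In particular $|w|=o_P(1)$. So the matrix with columns $\hat\eta_J-\hat\eta_{J'}\in\hat S$ also has its $d$th singular value bounded below, with probability tending to one. Lemma 8 now gives
$$
\delta=\|Q_SP_{\hat S}\|\le C\max_{J,J'}|Q_S(\hat\eta_J-\hat\eta_{J'})|\le O_P(n^{-r_j})+C\delta/\log n .
$$
Absorbing the last term completes the proof. ∎

### Proof of Corollary 4

In case (i), apply Theorem 3 with any $j\ge\max\{2,1/(2s)\}$. In case (iii), take $j=\kappa$. In case (ii), $u$ takes at least $\kappa+1$ values, since otherwise interpolation would lower the degree of $V$ in Theorem 1(c). Hence $(\mathrm I_\kappa)$ holds. ∎

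## Appendix C. Proof of Theorem 3(a)

Let $R$ be an orthonormal basis of $S_0$ whose first coordinates are $u$. Let $g_0$ be the center of $\mathcal K$, and let $e_1,\dots,e_d$ be the coordinate vectors. On the intervals $[2a,2a+1]/(2d+2)$, $a=0,\dots,d$, set $\nu^0_y=\sigma_0e_a$, with $e_0=0$.

Choose $\sigma_0>0$ small. With $Y$ uniform on these intervals and $\lambda$ small, the link $g_0+(\nu_y^0)^TR$ satisfies the inequalities defining $\mathcal C$ strictly.

For $v\in\mathcal L\setminus S_0$, the coordinates of $R+\delta ve_1$ span a subspace $S_1$ with $\|P_{S_1}-P_{S_0}\|\asymp\delta$. Replacing $R$ by $R+\delta ve_1$ in this link gives a Kullback–Leibler divergence $O(\delta^2)$ per observation. The two-point bound with $\delta=cn^{-1/2}$ proves the result when $r_\kappa=1/2$.

From now on $\kappa<\infty$, $s<1/(2\kappa)$, and $v=V(u)$ is as in Theorem 1(c). In this appendix $D=\lceil2/s\rceil$. Choose an integer $k$ with $2^k\asymp n^{1-2r_\kappa}$, and put
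$$
\delta_*=\begin{cases}(n2^k)^{-s\kappa},&\kappa\text{ even},\\ n^{-s}(n2^k)^{-s(\kappa-1)},&\kappa\text{ odd}.\end{cases}
$$
By (2), $\delta_*\asymp n^{-r_\kappa}$ and $n\delta_*^22^{-k}\asymp1$.

### The support of the response

Cut each of the $d+1$ intervals into $n$ equal *root cells*. Bisecting $l$ times gives the cells of level $l$, for $0\le l\le k$. The cells of level $k$ are *leaves*. Put
$$
\tau_l=\tfrac1{16}\{1+\min(l,k-l)\}^{-2},\qquad A_l=c_1(n2^l)^{-s}\tau_l^2 .
$$
Remove a fraction $\tau_l$ from each end of every cell of level $l$. Since $\sum_l2\tau_l<1/2$, the remaining set $\mathcal Y$ contains at least half of each root cell.

A function that is constant on level-$l$ cells and bounded by $A_l$ has $s$-Hölder constant at most $Cc_1\tau_l$ on $\mathcal Y$. All fluctuations below are sums of a bounded number of such functions per level. They are therefore $O(n^{-s})$, with Hölder constant at most $Cc_1$. Fix $c_1$ small enough to preserve the constraints of $\mathcal C$.

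Let $T=\lfloor2k/5\rfloor$ and $l_t=\lfloor3t/2\rfloor$, so that $l_t\le k-t$ for $1\le t\le T$. Call a set of points in a root cell *crowded* if either of the following holds:

* two points share a leaf;
* for some $1\le t\le T$, two points share a cell of level $k-t$ and a third lies in their cell of level $l_t$.

For $N$ independent uniform points in the part of $\mathcal Y$ in a root cell,
$$
P(\text{crowded})\le CN^3\Big(2^{-k}+\sum_{t=1}^T2^{-(k-t)-l_t}\Big)\le CN^32^{-k}. \tag{8}
$$

### Auxiliary lemmas

Let $M$ be the moment generating function of the uniform law on a cube $[-1,1]^b$ of fixed dimension. For a polynomial $F(x)=\sum_\alpha F_\alpha x^\alpha$, define the submultiplicative norm $\|F\|_A=\sum_\alpha|F_\alpha|A^{-|\alpha|}$.

**Lemma 9.** *There is $c>0$ such that, if $F(0)=0$ and $\|F\|_A\le c$, some random vector $\zeta$ in the cube satisfies*
$$
Ee^{A\zeta^Tx}=M(Ax)\{1+F(x)\}+O(|Ax|^{D+1})\qquad\text{for }|Ax|\le1 .
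$$
*The same holds with $e^F$ in place of $1+F$. The law of $\zeta$ depends measurably on $F$ and is uniform when $F=0$.*

*Proof.* Under the uniform law, take polynomials $\chi_\alpha$ with $E\chi_\alpha(\zeta)\zeta^{\alpha'}=1\{\alpha=\alpha'\}$ for $|\alpha|,|\alpha'|\le D$. For small $c_\alpha$, the function $1+\sum_{\alpha\ne0}c_\alpha\chi_\alpha$ is a density, and it shifts the $\alpha$th moment by $c_\alpha$.

As a power series in $Ax$, either target has constant term one and coefficients whose absolute differences from those of $M$ sum to $O(\|F\|_A)$. We can therefore match the coefficients through degree $D$. The remaining terms are $O(|Ax|^{D+1})$. ∎

For odd $\kappa$, $\delta_*$ is much larger than $A_k^\kappa$, so the leaves alone cannot shift the $\kappa$th cumulant by $\delta_*$. The next lemma makes the shift at a coarser level. It then cancels the effect on pairs, one level at a time.

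**Lemma 10.** *Let $\kappa\ge3$ be odd. For $|\delta|\le c\delta_*$ with $c$ small, there are random real functions $w_\delta$ on a root cell with the following properties. Each is a sum of at most three step functions per level $l$, bounded by $A_l$. For $N\le\log n$ points $y_i$ and uniformly bounded real numbers $x_i$,*
$$
\log\frac{E\exp\{\sum_iw_\delta(y_i)x_i\}}{E\exp\{\sum_iw_0(y_i)x_i\}}
=\delta\sum_ix_i^\kappa+O\big(|\delta|N^C1\{\text{crowded}\}+n^{-1}\big). \tag{9}
$$

*Proof.* We have $(\kappa-1)(t-1)-l_t\ge t/2-2$ and $\kappa T-k\ge T/2-3$. The factors $\tau_l$ at the levels concerned decay only polynomially in $t$ or $T$. Hence
$$
A_{l_t}A_{k-t+1}^{\kappa-1}\ge c\,\delta_*2^{st/2}t^{-4\kappa}\ge c'\delta_*,\qquad A_{k-T}^\kappa\ge c'\delta_*. \tag{10}
$$

The function $w_\delta$ is a sum of $T+1$ independent components, so their contributions to (9) add. For a cell, let $U$ be the sum of the $x_i$ in it. Let $\Sigma_l$ be the sum of $U^\kappa$ over the cells of level $l$.

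Each Taylor error below is $O((n^{-s}\log n)^{D+1})$. Only occupied cells produce such errors, and there are $O(\log^2n)$ of them. Their total is $O(n^{-1})$, and we omit them.

The initial component equals $A_{k-T}\zeta$ on each cell of level $k-T$, independently across cells. Here $\zeta$ comes from the exponential form of Lemma 9 with $F(x)=\delta x^\kappa$, which (10) permits. This component contributes $\delta\Sigma_{k-T}$.

For component $t\in\{1,\dots,T\}$, put $a=A_{k-t+1}$ and $b=A_{l_t}$. Because $\kappa$ is odd,
$$
Q(x,x')=\frac{(x+x')^\kappa-x^\kappa-x'^\kappa}{x+x'}
$$
is a homogeneous polynomial of degree $\kappa-1$, divisible by $xx'$. Using the $\chi_\alpha$, choose polynomials $\theta_1,\dots,\theta_D$ such that, for $\zeta$ uniform on $[-1,1]$,
$$
E\,\theta_i(\zeta)e^{\zeta x}=x^iM(x)+O(|x|^{D+1}). \tag{11}
$$
Set
$$
G_\zeta=\sum_{i=1}^D\theta_i(\zeta)\frac{(-\delta Q/b)^i}{i!}.
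$$
By (10), $\|G_\zeta\|_a\le C|\delta|/(ba^{\kappa-1})$ is small.

Draw an independent uniform $\zeta$ for each cell of level $l_t$. Given $\zeta$, draw an independent pair $(\zeta',\zeta'')$ for each of its subcells of level $k-t$, using the first form of Lemma 9 with $A=a$ and $F=G_\zeta$. The component equals $b\zeta+a\zeta'$ on the left half of the subcell and $b\zeta+a\zeta''$ on the right half.

A cell of level $l_t$ with sum $U$ contributes the logarithm of
$$
\frac{1}{M(bU)}\,E\Big[e^{b\zeta U}\prod\{1+G_\zeta(U',U'')\}\Big]. \tag{12}
$$
The product is over its subcells of level $k-t$, and $U',U''$ are the sums in their halves. Call a subcell *split* if both halves are occupied. Only split subcells give factors different from one. There are three cases.

1. If no subcell is split, (12) equals one.
2. If a subcell is split and the whole cell contains only two points, then $U=U'+U''$. By (11), expression (12) equals $\exp\{-\delta(U^\kappa-U'^\kappa-U''^\kappa)\}$.
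3. Otherwise the points are crowded. By (11), the terms linear in $G_\zeta$ contribute $O(|\delta|N^C)$. The other nonconstant terms contribute $O(\delta^2b^{-2}N^C)$. Since $a^2/b\le Cn^{-s}\log^4n$, we have $|\delta|\le ba^2\le b^2$ for large $n$. So (12) is $1+O(|\delta|N^C)$.

Over all $t$, fewer than $N$ subcells are split when $N\ge1$. Thus component $t$ contributes $-\delta(\Sigma_{k-t}-\Sigma_{k-t+1})$, and the errors from case 3 total $O(|\delta|N^C1\{\text{crowded}\})$. The contributions telescope to $\delta\Sigma_k$. This equals $\delta\sum_ix_i^\kappa$ unless two points share a leaf, in which case the difference is $O(|\delta|N^\kappa)$. ∎

### The two priors

Let $\delta=c_2\delta_*$ with $c_2$ small, and put $A=A_k$ and $u'=u+\delta V(u)e_1$. Work in one root cell, and let $\sigma$ be the first coordinate of $\nu^0$ there.

For even $\kappa$, put $V_*=0$ and $w=w^\circ=0$. For odd $\kappa$, let $V_*$ be the homogeneous part of $V$ of degree $\kappa$. Write $V_*(u)=\sum_ac_a'(b_a^Tu)^\kappa$, which is possible because powers of linear forms span the homogeneous polynomials. Using independent functions from Lemma 10, put
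$$
w=\sum_ab_aw^{(a)}_{\delta\sigma c_a'},\qquad w^\circ=\sum_ab_aw^{(a)}_0 .
$$
In both cases, for $N\le\log n$ observations,
$$
\log\frac{E\exp\{\sum_iw(y_i)^Tu_i'\}}{E\exp\{\sum_iw^\circ(y_i)^Tu_i'\}}=\delta\sigma\sum_iV_*(u_i')+O(\mathcal E), \tag{13}
$$
where $\mathcal E=\delta N^C1\{\text{crowded}\}+n^{-1}$.

Let $\Lambda$ be the Taylor polynomial of $\log M$ of degree $D$. On each leaf, where $w$ is constant, define a polynomial in $u$ by
$$
F(u)=\Lambda(Au')-\Lambda(Au)+\delta\,(e_1^Tw)V(u)+\delta\sigma\{V(u)-V_*(u')\}. \tag{14}
$$
It vanishes at zero, and its coefficients are $O(\delta)$.

To bound its norm, put $\iota=\delta A^{1-\kappa}=O(n^{-s})$. Each coordinate of $Au'-Au$ has $\|\cdot\|_A$-norm $O(\iota)$. So the first difference in (14) has norm $O(\iota)$. For even $\kappa$, the rest has norm $O(\delta A^{-\kappa})=O(c_2)$. For odd $\kappa$, it has norm
$$
O\big(n^{-s}\iota/A+\iota+\iota^2/A\big)=o(1),
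$$
because $n^{-2s}/A\asymp n^{-2sr_\kappa}$.

Given $w$, we may therefore draw independent vectors $\zeta$ on the leaves from the exponential form of Lemma 9 with this $F$. Let $\zeta^\circ$ be uniform and independent across leaves and of $w^\circ$. Define
$$
E_0(y,z)=(w+A\zeta)(y)^Tu,\qquad E_1(y,z)=\delta\sigma v+(w^\circ+A\zeta^\circ)(y)^Tu'.
$$
For $b=0,1$, the link $g_0+(\nu_y^0)^TR+E_b(y,\cdot)$ has its increments in $S_b$.

Put $\Phi_b=E\exp\{\sum_iE_b(y_i,z_i)\}$, where the expectation is over the random functions. Consider a leaf containing one observation. By (14), its contribution to $\Phi_0$ given $w$ is, up to the Taylor error,
$$
\exp(w^Tu')\,M(Au')\exp[\delta\sigma\{v-V_*(u')\}].
$$
For a leaf with several observations, the same expression holds with $u'$, $v$ and $V_*(u')$ summed over the leaf, up to a factor $\exp\{O(\delta N^C)\}$. Such observations are crowded. Averaging over $w$ and using (13) gives
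$$
|\log\Phi_0-\log\Phi_1|\le C\mathcal E\qquad(N\le\log n). \tag{15}
$$
For every $N$ we also have $|\log\Phi_b|\le N$, since $E_b=o(1)$ uniformly.

### Completion of the proof

Consider a reference Poisson process on $\mathcal Y\times\mathbb R^p\times\{0,1\}^q$. Its intensity is $12n$ times the density (1) with link $g_0+(\nu_y^0)^TR$. Under hypothesis $b$, multiply this intensity by $e^{E_b}$.

For large $n$, every resulting normalized intensity is a law in $\mathcal C$ with subspace $S_b$. Indeed, its link has the form above, and its response density is within a factor $1+o(1)$ of the uniform density on $\mathcal Y$. The total intensity is at least $2n$. So, with probability tending to one, the process supplies $n$ independent observations from that law. It suffices to show that the two hypotheses cannot be distinguished in the Poisson experiment.

Take the priors to be independent across root cells. In each cell, use the law of $E_b$ constructed above, reweighted by the exponential of the cell's total intensity. This weight cancels the exponential factor in the Poisson likelihood. The mixture in the cell then has density proportional to $\Phi_b$ with respect to the reference process.

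Under the reference process, the number $N$ of points in the cell is Poisson with bounded mean. The normalizing constant of $\Phi_b$ is at least $P(N=0)\ge c$. By (8) and (15), the squared Hellinger distance between the two mixtures in one cell is at most
$$
C\,E\big(\sqrt{\Phi_0}-\sqrt{\Phi_1}\big)^2\le C\,E\big[e^N\mathcal E^2\big]+C\,E\big[e^N1\{N>\log n\}\big]\le C(\delta^22^{-k}+n^{-2}).
$$
Summing over the $(d+1)n$ root cells gives $Cc_2^2+o(1)$. For small $c_2$, the total variation distance between the two mixtures is therefore at most $1/4$.

Every test then has error probability at least $3/8$ under one of the priors. An estimator within less than half of $\|P_{S_1}-P_{S_0}\|\asymp n^{-r_\kappa}$ of the truth identifies the correct hypothesis. The theorem follows. ∎
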